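\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\Rbb{{\mathbb R}}
\def\n{\noindent}
\def\t{\theta}
\def\s{\sigma}
\def\eps{\varepsilon}
\def\cP{{\cal P}}
\def\cH{{\cal H}}
\def\cR{{\cal R}}
\def\cS{{\cal S}}
\def\cZ{{\cal Z}}
\def\cT{{\cal T}}
\def\cJ{{\cal J}}
\def\g{{\mathfrak g}}
\def\done{\hfill$\square$\medskip}

\begin{document}

\title{On copula models in which rank correlations are efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when given rank statistics can be efficient at all points of a copula model with unknown margins. For one non-degenerate rank $U$-statistic there is exactly one such one-parameter family through a given copula. For the multivariate versions of Spearman's rho this family joins independence to perfect dependence. For several statistics the least dimension of such a model is found, and for the classical coefficients it is infinite. In particular, with three or more variables, no finite-dimensional model containing independence makes the Spearman or the Kendall matrix efficient. Among increasing scores with regular tails, the normal scores are shown to be the only exception.
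\end{abstract}

\section{Introduction}

A rank correlation coefficient is usually chosen for its simplicity, and one asks afterwards for which distributions it is the best statistic. For sample means the answer is classical. The means of $k$ bounded functions are jointly efficient at all points of the exponential family that these functions generate, and attainment of the Cram\'er--Rao bound characterizes such families \cite{wijsman}. This paper treats the same question for ranks.

Consider a sample of size $n$ from an $m$-variate law with continuous margins and copula $C$, and let $R_{ij}$ be the coordinatewise ranks. For a polynomial $J$, the statistic
$$
\frac1n\sum_{i=1}^nJ\Big(\frac{R_{i1}}{n+1},\ldots,\frac{R_{im}}{n+1}\Big)
\quad\mbox{estimates}\quad T_J(C)=\int_{I^m}J\,dC,\qquad I=[0,1].
$$
Up to normalization, the scores $\prod_j(1-x_j)$, $\prod_jx_j$ and $\sum_{i<j}x_ix_j$ give the three usual multivariate versions $s_m$, $w_m$ and $\nu_m$ of Spearman's rho.

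The search for alternatives that favour a given test of independence goes back to Farlie \cite{farlie}; see also \cite[Ch. 6]{nikitin}. Write $\Pi(x)=\prod_jx_j$. Nazarov and Stepanova \cite{ns} proved that in the model $\Pi+\t\Omega$ the test based on $s_m$ is Pitman optimal at $\t=0$ exactly when $\Omega$ is a positive multiple of
\begin{equation}\label{ns}
\prod_jx_j\Big(\prod_j(2-x_j)+\sum_jx_j-(m+1)\Big).
\end{equation}
The cases of $w_m$ and $\nu_m$ are treated in \cite{step}. These results fix one direction at one copula. Later efficiency studies such as \cite{caobickel}, \cite{pinelis} also work at independence.

Away from independence, Klaassen and Wellner \cite{kw} showed that the normal scores correlation is efficient throughout the Gaussian copula model. Structured Gaussian models are studied in \cite{hnw} and \cite{saw}. Genest and Werker \cite{gw} found that the pseudo-likelihood estimator is efficient only exceptionally. In these papers the model is given. Here the statistics are given, and we look among all finite-dimensional models for one in which they are efficient everywhere.

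For one statistic such a model exists and is unique (Theorem 1). For several statistics, the least dimension of a model is the rank of a Lie algebra built from their asymptotic covariances (Theorem 2). At independence this rank is infinite for the matrix of any non-degenerate bivariate rank $U$-statistic and for any two of $s_m,w_m,\nu_m$, provided $m\geq3$. It is also infinite for the pair formed by Spearman's rho and Kendall's tau. For polynomial scores we obtain a complete classification (Theorem 3). Theorem 4 is a converse to the theorem of Klaassen and Wellner: if the correlation matrix based on an increasing score function with regular tails is efficient in \emph{some} smooth model through independence, $m\geq3$, then the scores are normal. In this sense the Gaussian copula is the one counterpart of an exponential family for rank correlation matrices.

Two ideas are borrowed. The curve used in the existence part of Theorem 1 is the universal least favourable submodel of van der Laan and Gruber \cite{lg}. Theorem 2 adapts the integrability theory of Nagano \cite{nagano} and Fliess \cite{fliess}. Lie algebras were used in a similar spirit to exclude finite-dimensional filters \cite{hms}, and Lie algebras of gradient fields appear in another setting in \cite{tao}.

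Section 2 contains the definitions. One statistic is treated in Section 3 and several statistics in Section 4. The normal scores are characterized in Section 5, and Section 6 gives examples.

\section{Multivariate model}

\subsection{Rank functionals}

All laws below are on $I^m$ and have continuous margins. Let $h(x^1,\ldots,x^r)$ be a symmetric kernel that depends only on the indicators $\mathbb I(x^i_j\leq x^l_j)$. We call $T(P)=\int h\,dP^r$ a {\it rank functional} and denote the algebra of such functionals by $\cP$. It contains Kendall's tau. It also contains every $T_J$ with polynomial $J$, since a power of a marginal cdf at a point is the probability that several independent observations fall below that point.

The value $T(P)$ depends only on the copula of $P$. It is a weakly continuous function of the copula, because ties have probability zero. The {\it influence function}
$$
\psi_T(P;x)=r\Big(\int h(x,\cdot)\,dP^{r-1}-T(P)\Big)
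$$
is continuous in $x$ and bounded by $2r\|h\|_\infty$. For a polynomial score,
\begin{equation}\label{infl}
\psi_{T_J}(C;x)=J(x)+\sum_j\int\mathbb I(x_j\leq y_j)\,\partial_jJ(y)\,dC(y)+{\rm const}.
\end{equation}
Put $\s_T^2(P)=\int\psi_T^2\,dP$. Let $T_n$ be the $U$-statistic with kernel $h$, or any rank statistic within $O(1/n)$ of it, such as the one in the Introduction. By Hoeffding's theorem \cite[Th. 12.3]{vaart}, for a sample $\xi_1,\ldots,\xi_n$ from $P$,
\begin{equation}\label{hoef}
\sqrt n\,(T_n-T(P))=n^{-1/2}\sum_i\psi_T(P;\xi_i)+o_P(1).
\end{equation}

For $T,Q\in\cP$ denote the asymptotic covariance by
$$
(X_TQ)(P)=\int\psi_T\psi_Q\,dP .
$$
Let the kernels $h_T,h_Q$ have degrees $r,q$. Expanding the product shows that $X_TQ$ is again a rank functional, with a kernel of degree $r+q$ bounded by $2rq\|h_T\|_\infty\|h_Q\|_\infty$. Thus $X_T$ is a linear operator on $\cP$.

This operator is differentiation along a vector field. Fix a copula $C$ and let ${\cal D}$ be the set of positive $f\in{\bf C}(I^m)$ with $\int f\,dC=1$. It is open in a hyperplane of ${\bf C}(I^m)$, and $Q(f):=Q(f\,dC)$ is a continuous polynomial on it. The continuous polynomial vector field $U_T(f)=\psi_T(f\,dC;\cdot)f$ is tangent to ${\cal D}$, and
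\begin{equation}\label{field}
dQ(f)[\eta]=\int\psi_Q\,\eta\,dC,\qquad dQ(f)[U_T(f)]=(X_TQ)(f).
\end{equation}
For vector fields we write $[U,U']=dU'[U]-dU[U']$. This bracket corresponds to the commutator of the operators.

\subsection{Definition of the model and of efficiency}

A family of copulas $\{C_\t\}$, with $\t$ in an open subset of $\Rbb^k$, is a {\it regular model} of dimension $k$ if
\medskip

{\bf (C1)} $\t\mapsto Q(C_\t)$ is continuously differentiable for every $Q\in\cP$;

{\bf (C2)} at each $\t$ the gradients $\nabla Q=\nabla_\t Q(C_\t)$, $Q\in\cP$, span $\Rbb^k$.
\medskip

\n The margins are unknown, and densities need not exist. Both conditions hold if there are densities that are continuously differentiable in ${\bf L}_1$, with linearly independent partial derivatives.

We call $T$ {\it efficient at} $\t$ if $\s_T(C_\t)\leq\s_Q(C_\t)$ for every $Q\in\cP$ with $\nabla Q=\nabla T$ at $\t$. Comparing $T$ with $T+\eps Q$, we see that this means $X_TQ=0$ whenever $\nabla Q=0$. Equivalently, there is $v(\t)\in\Rbb^k$ such that
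\begin{equation}\label{eff}
(X_TQ)(C_\t)=v(\t)\cdot\nabla Q\qquad\mbox{for all }Q\in\cP .
\end{equation}
A set $\cS\subset\cP$ is {\it efficient in the model} if each of its members is efficient at each $\t$.

For $k=1$ we call $T$ {\it Pitman optimal} at $\t$ if it is efficient and $\s_T(C_\t)>0$. This says that its slope $|\partial_\t T|/\s_T$ is the largest among rank $U$-statistics.

Only rank $U$-statistics are admitted as competitors here. A statistic that attains the semiparametric information bound \cite{bkrw} is efficient in our sense, since functionals with equal gradients have equal bounds. Our uniqueness and non-existence results therefore apply to that stronger notion too. In Theorem 1 optimality is proved against all tests.

\section{Most favourable family for one statistic}

\n\textbf{Lemma 1.} \textsl{Let $T\in\cP$. A family of copulas that satisfies, on an interval,
\begin{equation}\label{flow}
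\frac d{dt}Q(C_t)=(X_TQ)(C_t)\qquad\mbox{for all }Q\in\cP
\end{equation}
is determined by its value at one point.}
\medskip

\n\textbf{Proof.} The $N$th derivative of $Q(C_t)$ is $(X_T^NQ)(C_t)$. The kernel bound of Section 2.1 gives
$$
|X_T^NQ|\leq\|h_Q\|_\infty(2r\|h_T\|_\infty)^N\prod_{i=0}^{N-1}(q+ir)
\leq\|h_Q\|_\infty\big(2r(q+r)\|h_T\|_\infty\big)^NN!.
$$
So $Q(C_t)$ is real analytic, and its Taylor series at $t_0$ is determined by $C_{t_0}$. The moments $T_J(C_t)$ determine $C_t$. \done

\n\textbf{Theorem 1.} \textsl{Let $T\in\cP$ and let $C$ be a copula with $\s_T(C)>0$. There is a regular model $\{C_t:t\in\Rbb\}$ with $C_0=C$ that has the following properties.}

\textsl{{\rm(i)} $T$ is Pitman optimal at every $t$. Moreover, let $\s=\s_T(C_t)$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. The test that rejects $C_t$ when $\sqrt n(T_n-T(C_t))>\s z_\alpha$ has limiting power $1-\Phi(z_\alpha-\delta\s)$ against $C_{t+\delta/\sqrt n}$, $\delta>0$. For any tests of asymptotic level $\alpha$ under all margins, rank-based or not, the infimum of the power over the margins is asymptotically no larger.}

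\textsl{{\rm(ii)} Any regular model on an interval that contains $C$, and in which $T$ is everywhere Pitman optimal, is a part of $\{C_t\}$ up to a change of parameter.}

\textsl{{\rm(iii)} Let $C=\Pi$ and $T=T_J$, where $\partial_i\partial_jJ>0$ in $(0,1)^m$ for all $i\neq j$. This covers $s_m$, $w_m$ and $\nu_m$. Then for $t\geq0$ the copula $C_t$ has a positive continuous density with $c_t(x)c_t(y)\leq c_t(x\vee y)c_t(x\wedge y)$, and $C_t(x)\to\min_jx_j$ as $t\to\infty$.}
\medskip

\n\textbf{Proof.} Solve $\partial_tf_t=U_T(f_t)$, $f_0=1$, in ${\cal D}$. Since $|\log f_t|\leq2r\|h\|_\infty|t|$, the solution exists for all $t$. Let $C_t$ be the copula of $P_t=f_t\,dC$. By (\ref{field}) it satisfies (\ref{flow}).

If $\s_T(C_t)$ vanished at some $t$, the constant family would also satisfy (\ref{flow}), and Lemma 1 would give $\s_T(C)=0$. Hence $\partial_tT(C_t)=\s_T^2(C_t)>0$. The model is therefore regular, and (\ref{eff}) holds with $v=1$.

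(i) The family $\{P_t\}$ is differentiable in quadratic mean, with score $\psi_T(P_t;\cdot)$ and information $\s^2$. By \cite[Th. 15.4]{vaart}, tests of asymptotic level $\alpha$ under $P_t$ have limiting power at most $1-\Phi(z_\alpha-\delta\s)$ under $P_{t+\delta/\sqrt n}$. By (\ref{hoef}) and Le Cam's third lemma, the test based on $T_n$ attains this value. Its power does not depend on the margins.

(ii) In such a model, (\ref{eff}) with $Q=T$ gives $v\,\partial_\t T=\s_T^2>0$. So $v$ is continuous and does not vanish. The substitution $dt=d\t/v(\t)$ turns (\ref{eff}) into (\ref{flow}), and Lemma 1 applies.

(iii) By (\ref{infl}), $\psi_T(P_s;\cdot)$ is $J$ composed with the marginal cdfs, plus a sum of functions of one variable. It is therefore supermodular, and so is $\log f_t=\int_0^t\psi_T(P_s;\cdot)\,ds$ for $t\geq0$. Passing to uniform margins preserves this property, which proves the inequality for $c_t$. The four functions theorem \cite[Th. 2.1]{kr} then gives
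\begin{equation}\label{four}
C_t(A)\,C_t(B)\leq C_t(A\vee B)\,C_t(A\wedge B)\qquad\mbox{for all boxes }A,B.
\end{equation}

The function $\s_T^2(C_t)$ is integrable, because $T$ is bounded. Its derivative $X_T^2T$ is bounded, so it tends to zero. Let $C_\infty$ be a weak limit point of $C_t$ as $t\to\infty$. Then $\s_T(C_\infty)=0$, so the continuous function $\psi_T(C_\infty;\cdot)$ vanishes on the support of $C_\infty$. Inequality (\ref{four}) passes to the limit and shows that this support is closed under $\vee$ and $\wedge$. By (\ref{infl}), any two of its points satisfy
$$
J(x\vee y)+J(x\wedge y)-J(x)-J(y)=0.
$$
For incomparable $x,y\in(0,1)^m$ the left side is positive. Thus $C_\infty$ is carried by a totally ordered set, and $C_\infty(x)=\min_jx_j$. \done

\n\textbf{Remark 1.} For $T=s_m$, formula (\ref{infl}) shows that $\psi_T(\Pi;x)$ is proportional to $2^m\prod_j(1-x_j)+2\sum_jx_j-(m+1)$. Its integral over $[0,x]$ is (\ref{ns}). So the alternative found in \cite{ns} is the tangent of the family $\{C_t\}$ at $t=0$.

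\section{Joint efficiency of several statistics}

\subsection{The least dimension of a model}

For $\cS\subset\cP$ let $\g$ be the Lie algebra of operators generated by $X_T$, $T\in\cS$. Let $\g(C)$ be the space of linear forms $Q\mapsto(YQ)(C)$ on $\cP$, where $Y\in\g$.
\medskip

\n\textbf{Theorem 2.} \textsl{A regular model that contains $C$, and in which $\cS$ is efficient, has dimension at least $\dim\g(C)$. If $1\leq\dim\g(C)<\infty$, there is such a model of exactly this dimension.}
\medskip

\n\textbf{Proof.} Call an operator $Y$ on $\cP$ tangent to the model if it satisfies (\ref{eff}) in place of $X_T$ for all $\t$. By (C2) we may use local coordinates $\t_i=Q_i(C_\t)$ with $Q_i\in\cP$. Then $v_i=(YQ_i)(C_\t)$, so the field $v$ is of class $C^1$.

Let $Y,Y'$ be tangent, with fields $v,v'$. Along the model,
$$
(YY'-Y'Y)Q=v\cdot\nabla(v'\cdot\nabla Q)-v'\cdot\nabla(v\cdot\nabla Q)=[v,v']\cdot\nabla Q.
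$$
The last identity holds in the sense of distributions by mollification of the $C^1$ function $Q(C_\t)$. It holds pointwise because both sides are continuous. Hence all of $\g$ is tangent, which gives the lower bound.

For the converse we work on ${\cal D}$ and write $\g(f)$ for the space attached to the copula of $f\,dC$. By (\ref{field}), each $Y\in\g$ is differentiation along a polynomial field $U$. Its local flow $\varphi_t$ is analytic in $t$ and $f$. For a tangent vector $\eta$ at $f$, let $\langle\eta\rangle$ denote the form $Q\mapsto dQ(f)[\eta]$.

The analytic function $t\mapsto d(Q\circ\varphi_t)(f)[\eta]$ has derivatives $d(Y^NQ)(f)[\eta]$ at zero. So $\langle\eta\rangle=0$ implies $\langle d\varphi_t\,\eta\rangle=0$. The same holds for $\varphi_{-t}$, so $\varphi_t$ induces a linear bijection between the forms at $f$ and those at $\varphi_tf$.

Suppose that $\dim\g(f)<\infty$, and let $U'$ correspond to $Y'\in\g$. The value of the form $\langle d\varphi_{-t}\,U'(\varphi_tf)\rangle$ at $Q$ is analytic in $t$, with derivatives $\big(({\rm ad}\,Y)^NY'\big)Q(f)$ at zero. This form thus vanishes on the common null space of $\g(f)$, and so belongs to $\g(f)$. It follows that $\dim\g(\varphi_tf)<\infty$. By symmetry, the induced bijection maps $\g(f)$ onto $\g(\varphi_tf)$.

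Now choose $k$ fields that give a basis of $\g(C)$, with flows $\varphi^1,\ldots,\varphi^k$. Put $f_\t=\varphi^1_{\t_1}\circ\dots\circ\varphi^k_{\t_k}(1)$. By the above, $\dim\g(f_\t)=k$, and the forms $\langle\partial f_\t/\partial\t_i\rangle$ lie in $\g(f_\t)$. For small $\t$ they are independent and hence span it. The copulas of $f_\t\,dC$ therefore satisfy (C1), (C2) and (\ref{eff}). \done

\n\textbf{Corollary.} \textsl{Let $\dim\g(\Pi)=\infty$. For each $k$ there is a weakly open and dense set of copulas that contains $\Pi$ and meets no regular $k$-dimensional model in which $\cS$ is efficient.}
\medskip

\n\textbf{Proof.} Choose $Y_i\in\g$ and $Q_j\in\cP$, $0\leq i,j\leq k$, so that $\Delta=\det(Y_iQ_j)$ is non-zero at $\Pi$. Since $\Delta\in\cP$, it is continuous, and it is a non-zero polynomial on every segment joining a copula to $\Pi$. By Theorem 2 the set $\{\Delta\neq0\}$ has the required properties. \done

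\subsection{Commutators at independence}

To compute $\g(\Pi)$ we keep the margins uniform. Let $dx_{(j)}$ denote integration in all variables but $x_j$. Let $\cH$ be the space of polynomials $L$ with $\int L\,dx_{(j)}=0$ for all $j$. We write $L\equiv L'$ if $L-L'$ is a sum of functions of one variable. Each polynomial is equivalent to exactly one element of $\cH$. By (\ref{infl}), $\psi_{T_L}(\Pi;\cdot)=L$ for $L\in\cH$.

Let $c\in1+\cH$ be positive on $I^m$. Then $\psi=\psi_T(c\,dx;\cdot)$ is a polynomial. Put
\begin{equation}\label{E}
G_j(u)=\int\mathbb I(x_j\leq u)\,\psi c\,dx,\qquad E_T(c)=\psi c-\sum_j\partial_j\big(G_j(x_j)c\big).
\end{equation}
We have $G_j(0)=G_j(1)=0$ and $E_T(c)\in\cH$. On densities of bounded degree $E_T$ is a polynomial map between finite-dimensional spaces. So brackets of the fields $E_T$ are well defined, with values in $\cH$.
\medskip

\n\textbf{Lemma 2.} \textsl{We have $(X_TQ)(c)=dQ(c)[E_T(c)]$ for all $Q\in\cP$, and
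\begin{equation}\label{G}
G_j''=\int\psi\,\partial_jc\,dx_{(j)}.
\end{equation}}

\n\textbf{Proof.} For $H\in C_0^\infty(0,1)$, the substitution $x_j\mapsto x_j+\eps H(x_j)$ leaves $Q$ unchanged and changes the density by $-\eps\partial_j(Hc)+o(\eps)$. Hence $\int\psi_Q\partial_j(Hc)\,dx=0$ for all such $H$, that is,
\begin{equation}\label{orth}
\int c\,\partial_j\psi_Q\,dx_{(j)}=0.
\end{equation}
Integration by parts now gives $\int\psi_QE_T(c)\,dx=\int\psi_Q\psi c\,dx$. Differentiating $G_j'=\int\psi c\,dx_{(j)}$ and using (\ref{orth}) with $Q=T$ gives (\ref{G}). \done

In particular, $G=0$ at $c=1$, and $E_T(1)=\psi_T(\Pi;\cdot)$. Denote this polynomial by $J$. At $c=1+\eps L$ we get $G=\eps G^{J,L}+O(\eps^2)$, where
$$
(G_j^{J,L})''=\int J\,\partial_jL\,dx_{(j)},\qquad G_j^{J,L}(0)=G_j^{J,L}(1)=0.
$$

\n\textbf{Lemma 3.} \textsl{Let $J,K\in\cH$ and $Z=[E_{T_J},E_{T_K}]$. Then $Z(1)=0$, and the operator $\cZ=dZ(1)$ on $\cH$ is given by
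\begin{equation}\label{Z}
\cZ L\equiv G^{J,L}\cdot\nabla K-G^{K,L}\cdot\nabla J+(G^{J,K}-G^{K,J})\cdot\nabla L,
\end{equation}
where the gradients are taken in $x$.}
\medskip

\n\textbf{Proof.} Put $\ell=\log c$ and $e_J=E_{T_J}/c$, and let $G^J$ be the vector (\ref{E}) for $T_J$. By (\ref{infl}) and (\ref{E}), $e_J\equiv J-G^J\cdot\nabla\ell$. The derivative of $\ell$ along $E_{T_J}$ is $e_J$. Therefore
\begin{align*}
Z/c&=de_K[E_{T_J}]-de_J[E_{T_K}]\\
&\equiv G^J\cdot\nabla e_K-G^K\cdot\nabla e_J+\big(dG^J[E_{T_K}]-dG^K[E_{T_J}]\big)\cdot\nabla\ell .
\end{align*}
At $c=1$ the right side vanishes. Since $Z(1)\in\cH$, we get $Z(1)=0$. At $c=1+\eps L$ the coefficient of $\eps$ is (\ref{Z}). \done

\n\textbf{Lemma 4.} \textsl{Let $A\cap B=\{1\}$, and let the kernel of $T$ involve only the coordinates in $A$. Let $Y$ be a vector field such that $Y(c)=cK_c$ whenever $c$ depends only on $x_A$. Assume that $K_c$ depends only on $x_B$ and that $\int K_c\,dx_{B\setminus\{1\}}=0$. Then at such densities
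\begin{equation}\label{one}
[E_T,Y](c)=c\Big(dK_c[E_T]+G_1\partial_1K_c+\sum_{j\in B\setminus\{1\}}\lambda_j(x_j)\Big),
\end{equation}
where $\lambda_j=\int\psi cK_c\,dx_{(j)}$.}
\medskip

\n\textbf{Proof.} At such $c$ we have $G_j=0$ for $j\notin A$, so $E_T(c)$ depends only on $x_A$. Thus $dY[E_T]=E_T(c)K_c+c\,dK_c[E_T]$.

The perturbation $cK_c$ does not change the law of $x_A$. Hence it changes neither $\psi$ nor $G_j$ for $j\in A$. For $j\notin A$ the variation of $G_j'$ is $\lambda_j$, which vanishes if also $j\notin B$. Therefore
$$
dE_T[Y]=E_T(c)K_c-cG_1\partial_1K_c-c\sum_{j\in B\setminus\{1\}}\lambda_j.
$$
Subtraction gives (\ref{one}). \done

\subsection{Spearman-type and Kendall statistics}

Call a set of rank functionals {\it compatible} if it is efficient in some regular model, of any finite dimension, whose weak closure contains $\Pi$. Models with independence on the boundary are thus included.
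\medskip

\n\textbf{Theorem 3.} \textsl{{\rm(a)} Let $\cJ\neq\{0\}$ be a linear subspace of $\cH$. The functionals $T_J$, $J\in\cJ$, are compatible if and only if $\cJ$ lies in the span of polynomials $H_1,\ldots,H_l\in\cH$ that depend on pairwise disjoint sets of variables. In particular, for $m\geq3$ no two of $s_m,w_m,\nu_m$ are compatible.}

\textsl{{\rm(b)} Let the kernels of $T,T'\in\cP$ involve sets of coordinates with exactly one common element. If both influence functions at $\Pi$ depend on this coordinate, then $T$ and $T'$ are not compatible. In particular, for $m\geq3$ the entries of the Spearman matrix are not compatible. The same holds for the Kendall matrix, and for the matrix of any bivariate rank functional with positive variance at independence.}

\textsl{{\rm(c)} For $m=2$, Spearman's $\rho$ and Kendall's $\tau$ are not compatible.}
\medskip

\n\textbf{Proof.} The negative statements have a common scheme. Let $Z$ and $E$ belong to the Lie algebra generated by the fields $E_T$. Suppose that $Z(1)=0$, and put $\cZ=dZ(1)$. Then
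\begin{equation}\label{iter}
\big(({\rm ad}\,Z)^NE\big)(1)=(-\cZ)^NE(1)=:L_N.
\end{equation}
By Lemma 2 the forms $Q\mapsto\int\psi_Q(\Pi;x)L_N(x)\,dx$ belong to $\g(\Pi)$. Taking $Q=T_L$ with $L\in\cH$ shows that they are independent if the $L_N$ are. By the Corollary, it suffices to prove that the $L_N$ have unbounded degree.

(a) Suppose that $J,K\in\cJ$ and that $\partial_1J$, $\partial_1K$ are linearly independent. Let $p,q\geq1$ be the degrees of $J,K$ in $x_1$. The leading coefficients $b_J,b_K$ are polynomials in $x_2,\ldots,x_m$ with zero mean. If $p=q$ and these are proportional, subtract a multiple of $J$ from $K$ to lower $q$; we still have $q\geq1$. So we may assume that $p\neq q$ or that $b_J,b_K$ are independent. Normalize both in ${\bf L}_2$, and put $r=(b_J,b_K)$ and $W={\rm span}(b_J,b_K)$.

Let $L\in\cH$ have degree $d\geq1$ in $x_1$ and leading coefficient $b\in W$. The terms of (\ref{Z}) with $\partial_j$, $j\geq2$, have degree at most $\max(d,p,q)$ in $x_1$. The terms with $\partial_1$ have degree at most $d+p+q$, and the coefficient of $x_1^{d+p+q}$ is
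$$
{\cal M}b=\alpha(b_J,b)\,b_K-\beta(b_K,b)\,b_J+\gamma rb,
$$
where
\begin{gather*}
\alpha=\frac{dq}{(d+p)(d+p+1)},\qquad\beta=\frac{dp}{(d+q)(d+q+1)},\\
\gamma=\frac{d(q-p)}{(p+q)(p+q+1)}.
\end{gather*}
Since ${\cal M}b$ has zero mean, passing to the equivalent element of $\cH$ does not change this coefficient.

Both $\alpha-\beta$ and $\gamma$ have the sign of $q-p$. If $\dim W=1$, then $p\neq q$, and ${\cal M}$ is multiplication by $\pm(\alpha-\beta+\gamma)\neq0$. If $\dim W=2$, then
$$
\det{\cal M}=\alpha\beta(1-r^2)+\gamma(\gamma+\alpha-\beta)r^2>0.
$$
In both cases $\cZ L$ has degree $d+p+q$ and leading coefficient in $W$. Starting from $L_0=J$ we obtain unbounded degrees.

Compatibility therefore implies $\dim\partial_j\cJ\leq1$ for every $j$. Expand the elements of $\cJ$ in products of Legendre polynomials on $I$. Each product that occurs involves at least two variables, and its coefficient is a non-zero linear form on $\cJ$. If the product involves $x_j$, this form vanishes on $\ker\partial_j$, which has codimension one in $\cJ$. So products that share a variable have proportional forms. Group the products into the connected classes of this relation. Each class contributes a multiple of one fixed polynomial $H_i$, as required.

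Conversely, take the $H_i$ non-zero. On the $i$th block of variables construct the laws $P_{t_i}$ of Theorem 1 for $T_{H_i}$, starting from independence. Form their product, leaving any other variables independent and uniform. The score for $t_i$ is $\psi_{T_{H_i}}$, so $\partial Q/\partial t_i=X_{T_{H_i}}Q$. This gives (\ref{eff}) for all $J\in\cJ$. Condition (C2) holds because the matrix $(\partial T_{H_j}/\partial t_i)$ is diagonal with positive diagonal entries.

For the last assertion put $\chi_A=\prod_{j\in A}(2x_j-1)$. The scores of $s_m,w_m,\nu_m$ are equivalent to multiples of
$$
\sum_{|A|\geq2}(-1)^{|A|}\chi_A,\qquad\sum_{|A|\geq2}\chi_A,\qquad\sum_{|A|=2}\chi_A.
$$
For $m\geq3$ no two of their derivatives in $x_1$ are proportional.

(b) Let the two sets be $A$ and $B$, with $A\cap B=\{1\}$. Put $J=E_T(1)$, $K=E_{T'}(1)$ and $Z=[E_T,E_{T'}]$. If $c$ depends only on $x_A$, then $x_B$ is uniformly distributed and $E_{T'}(c)=cK$. By Lemma 4 and symmetry, $Z(1)=0$ and
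$$
\cZ L\equiv G_1^{J,L}\partial_1K\quad\mbox{if }L=L(x_A),\qquad
\cZ L\equiv-G_1^{K,L}\partial_1J\quad\mbox{if }L=L(x_B).
$$
Define $p,q,b_J,b_K$ as in (a), without any subtraction. If $L(x_A)$ has leading term $x_1^db_J$, then $\cZ L$ depends only on $x_B$ and has leading term $\alpha x_1^{d+p+q}b_K$. If $L(x_B)$ has leading term $x_1^db_K$, then $\cZ L$ depends only on $x_A$ and has leading term $-\beta x_1^{d+p+q}b_J$. So the degrees of $\cZ^NJ$ are unbounded.

(c) We have $\psi_\tau\equiv8C(x_1,x_2)$ and $\psi_\rho\equiv12x_1x_2$. Hence $Z=E_\tau-\frac23E_\rho$ vanishes at $c=1$, and (\ref{E}) gives $\cZ L\equiv8\int_0^{x_1}\!\int_0^{x_2}L$. The highest monomial of $\cZ^NE_\rho(1)$ is therefore a non-zero multiple of $(x_1x_2)^{N+1}$. \done

\n\textbf{Remark 2.} Condition (\ref{eff}) is closed in $\t$, and an open part of a regular model is a regular model. So in each negative case above, and in any regular model, efficiency fails on an open dense set of parameters near independence. By the Corollary and Baire's theorem, a generic copula lies in no regular model in which these statistics are jointly efficient.

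\section{Characterization of the normal scores}

\subsection{General scores}

Put $D=u(1-u)\,d/du$. Let $\cR$ be the algebra of smooth functions $g$ on $(0,1)$ such that $D^ig=O\big((u(1-u))^{-\eps}\big)$ for all $i\geq0$ and $\eps>0$. If $g,g_1\in\cR$, then $\int_{1/2}^ug\,dg_1\in\cR$. If $g\in\cR$ has zero mean, then
$$
\bar g(u):=\frac1{u(1-u)}\int_0^ug
$$
also belongs to $\cR$. Near $0$ this follows by differentiating $\int_0^1g(su)\,ds$, and the other endpoint is symmetric.

We consider scores $a\in\cR$ with $a'>0$, $\int a=0$ and $\int a^2=1$ that satisfy one of the following conditions:
\medskip

{\bf (A1)} $a$ is bounded, and $Da\to0$ at both endpoints;

{\bf (A2)} at some endpoint, $|a|\to\infty$ and $D^ia=o(Da)$ for all $i\geq2$.
\medskip

\n The Wilcoxon scores satisfy (A1). The normal, logistic and Savage scores satisfy (A2).

The rank correlation with scores $a$ estimates $\rho^a_{ij}=\int a(x_i)a(x_j)\,dC$. At a copula density $c$ its influence function is \cite{rsz}
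\begin{gather}\label{psia}
\psi_{ij}=a(x_i)a(x_j)-w_{ij}(x_i)-w_{ji}(x_j)+{\rm const},\\
w_{ij}(u)=\int_{1/2}^u\mu_{ij}\,da,\qquad\mu_{ij}(x_i)=\int a(x_j)\,c\,dx_{(i)},\nonumber
\end{gather}
where the constant makes the mean zero. Efficiency of $\rho^a_{ij}$ is defined by (\ref{eff}), with $\int\psi_{ij}\psi_Q\,dC_\t$ on the left.

A regular model on a neighbourhood of $\t=0$ is called {\it smooth} if $C_0=\Pi$ and its densities $c_\t$ form a $C^\infty$ map into ${\bf L}_p(I^m)$ for some $p>2$. The Gaussian copulas near independence form a smooth model.

Let ${\cal C}$ be the set of finite sums of products $g_1(x_1)\cdots g_m(x_m)$, $g_j\in\cR$, that have uniform margins. Their sign is not restricted. Formulas (\ref{E}) and (\ref{psia}) define polynomial vector fields $E_{ij}$ on ${\cal C}$. Relation (\ref{orth}) for $\psi_{ij}$ is immediate from (\ref{psia}). So (\ref{G}) and Lemma 4 hold for these fields, with the same proofs.
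\medskip

\n\textbf{Lemma 5.} \textsl{Let $\rho^a_{12}$ and $\rho^a_{13}$ be efficient in a smooth model. Then the values at $c=1$ of $E_{12}$, $E_{13}$ and all their iterated brackets lie in the span of the derivatives $\partial c_\t/\partial\t_l$ at $\t=0$.}
\medskip

\n\textbf{Proof.} By (\ref{infl}), condition (\ref{eff}) for $Q=T_L$ reads
\begin{equation}\label{weak}
v_{ij}\cdot\nabla_\t\int Lc_\t\,dx=\Lambda(c_\t),\qquad\Lambda(c)=\int\Big(L\psi_{ij}+\sum_lG_l\,\partial_lL\Big)c\,dx.
\end{equation}
H\"older's inequality gives $|w_{ij}(u)|\leq{\rm const}\cdot\|c\|_p(u(1-u))^{-1/p-\eps}$. So $c\mapsto w_{ij}$ is bounded from ${\bf L}_p$ to ${\bf L}_2$, and $\Lambda$ is a continuous polynomial on ${\bf L}_p$. Choose $k$ polynomials $L$ for which the gradients in (\ref{weak}) are independent at $0$. Solving for $v_{ij}$ shows that this field is smooth near $0$. On ${\cal C}$, integration by parts gives $\Lambda(c)=\int LE_{ij}(c)\,dx$.

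Regard the fields as differential operators. We claim that any word in $v_{12},v_{13}$ applied to $c_\t$ at $\t=0$ equals the same word in $E_{12},E_{13}$ applied to the identity map of ${\cal C}$ at $c=1$. Apply a word of length $N$ to (\ref{weak}). Leibniz's rule expresses the integral of $L$ against a word of length $N+1$ through the multilinear forms of $\Lambda$ and words of length at most $N$. The identity $\int LE_{ij}(c)\,dx=\Lambda(c)$ gives the same recursion for the fields $E_{ij}$. Since polynomials separate the points of ${\bf L}_p$, the claim follows by induction.

Thus a bracket of the fields $E_{ij}$ at $1$ is the derivative of $c_\t$ at $0$ along the same bracket of the fields $v_{ij}$. \done

\subsection{The converse of the Klaassen--Wellner theorem}

\n\textbf{Theorem 4.} \textsl{Let $m\geq3$, and let $a$ satisfy {\rm(A1)} or {\rm(A2)}. The coefficients $\rho^a_{12}$ and $\rho^a_{13}$ are efficient in some smooth model, of any finite dimension, if and only if $a=\Phi^{-1}$.}
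\medskip

\n\textbf{Proof.} Sufficiency is known \cite{kw}, \cite{saw}, and is short in our terms. At a Gaussian copula with correlations $\t_{ij}$ we have $\psi_{ij}=z_iz_j-\t_{ij}(z_i^2+z_j^2)/2$, where $z_i=\Phi^{-1}(x_i)$. Tilting the law by $e^{t\psi_{ij}}$ keeps $z$ Gaussian. Differentiating $Q$ at $t=0$ gives (\ref{eff}).

For necessity, assume that such a model exists. By Lemma 5 the brackets at $c=1$ span a finite-dimensional space.
\medskip

\n{\it Bounded scores.} Assume (A1). For bounded $B\in\cR$ put
\begin{equation}\label{T}
\cT B=Ga',\qquad\mbox{where }G''=aB',\quad G(0)=G(1)=0.
\end{equation}
The function $G'=aB-\int B\,da+{\rm const}$ is bounded, so $|\cT B|\leq{\rm const}\cdot Da$. Thus $\cT B$ is a bounded element of $\cR$ that tends to zero at both endpoints. Also, $\cT B=0$ only for constant $B$.

Let $Z=[E_{12},E_{13}]$. By Lemma 4, $Z(1)=0$. Up to centring of the first factor, $\cZ$ maps $B(x_1)a(x_2)$ to $\cT B(x_1)a(x_3)$, and $B(x_1)a(x_3)$ to $-\cT B(x_1)a(x_2)$. By (\ref{iter}), the space
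$$
V={\rm span}(1,a,\cT a,\cT^2a,\ldots)
$$
is finite-dimensional. On $V$ the operator $\cT$ has a one-dimensional kernel. Its range meets ${\rm span}(1,a)$ only in zero, because $a(0+)\neq a(1-)$. So the range has codimension at least two, which contradicts the rank--nullity theorem.
\medskip

\n{\it Unbounded scores.} Assume (A2). After reflecting all variables if necessary, the endpoint is $u=1$. All limits below are taken as $u\to1$. By l'H\^opital's rule, $Da=o(a)$. Let $\kappa_N$ be the cumulants of $a(\xi)$ for uniform $\xi$. We shall show that the $N$th bracket detects $\kappa_N$.

If $c$ depends only on $x_1,x_2$, then $E_{13}(c)=c\,a(x_1)a(x_3)$. Induction with Lemma 4 shows that at such $c$
$$
\big(({\rm ad}\,E_{12})^NE_{13}\big)(c)=c\,\big(B_N(x_1)+{\rm const}\big)\,a(x_3),
$$
where $B_0=a$ and $B_{N+1}=dB_N[E_{12}]+G_1B_N'$. Both $B_N$ and the constant depend on $c$.

Let $c=\sum_Nc_Nt^N$, $c_0=1$, be the formal solution of $\partial_tc=E_{12}(c)$. It is symmetric in $(u,v)=(x_1,x_2)$. Write $\psi=\psi_{12}$, $w=w_{12}$, $\mu=\mu_{12}$ and $g=G_1'$ for the corresponding formal series. Then
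\begin{align}
\partial_tc&=\big(\psi-g(u)-g(v)\big)c-\bar g(u)D_uc-\bar g(v)D_vc,\label{pde}\\
g(u)&=a(u)\mu(u)-w(u)-\int w(v)\,c\,dv+{\rm const}.\label{gu}
\end{align}
Along this solution the derivative in the direction $E_{12}$ is $\partial_t$. So the values of $B_N$ at $c=1$ are
\begin{equation}\label{BN}
B_N=(\partial_t+\bar gD)^Na\,\big|_{t=0}.
\end{equation}
By Lemma 5 these functions span a finite-dimensional space.

We now find their growth. For $N\geq0$, let $\cR_N$ consist of those $f\in\cR$ for which the limit $[f]_N=\lim f/a^N$ exists and is finite, and $D^if=o(a^N)$ for all $i\geq1$. Then $a\in\cR_1$, and the following rules hold.
\begin{enumerate}
\item $\cR_N\cR_M\subset\cR_{N+M}$, and the limits multiply.
\item If $f\in\cR_N$, then $f\in\cR_{N+1}$ with $[f]_{N+1}=0$, and $Df\in\cR_N$ with $[Df]_N=0$.
\item If $f\in\cR_N$, then $\int_{1/2}^uf\,da\in\cR_{N+1}$, with limit $[f]_N/(N+1)$.
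\item If $f\in\cR_N$ has zero mean, then $\bar f\in\cR_N$ and $[\bar f]_N=-[f]_N$.
\end{enumerate}
The limits in rules 3 and 4 follow from l'H\^opital's rule and $Da=o(a)$. The bounds on the derivatives follow by induction from $D\int f\,da=fDa$ and $D\bar f=f-(1-2u)\bar f$.

We claim that $c_N$ is a finite sum of products $f(u)f_1(v)$ with $f\in\cR_N$ and $f_1\in\cR$. Suppose that this holds up to $N$. For $i\leq N$, the coefficient of $t^i$ in $\mu$ then lies in $\cR_i$. The coefficients of $t^i$ in $w$, $g$ and $\bar g$ lie in $\cR_{i+1}$. By (\ref{pde}) the claim holds for $N+1$.

By rule 2, only the term $(a(u)a(v)-w(u)-g(u))c$ of (\ref{pde}) contributes to the limit $[c_{N+1}]_{N+1}$, which is a function of $v$. The formal series $\hat c(z,v)=\sum_N[c_N]_Nz^N$ therefore satisfies
$$
\partial_z\hat c=(a(v)-\gamma(z))\,\hat c,\qquad\hat c(0,v)=1,
$$
for some scalar series $\gamma$. The margins are uniform, so $\int\hat c\,dv=1$. Hence
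$$
\hat c(z,v)=\exp\Big(za(v)-\sum_{N\geq1}\kappa_Nz^N/N!\Big).
$$
Integrating against $a(v)$, we find $[\partial_t^{N-1}\mu|_{t=0}]_{N-1}=\kappa_N$. By (\ref{gu}) and rules 2--4,
$$
\big[\partial_t^{N-1}\bar g|_{t=0}\big]_N=-\Big(1-\frac1N\Big)\kappa_N.
$$

Expand (\ref{BN}). One term is $(\partial_t^{N-1}\bar g)\,Da$. Every other term has the form
$$
D^{k_0}a\prod_{i=1}^lD^{k_i}\partial_t^{n_i}\bar g,\qquad l\geq2,\quad k_0\geq1,\quad\sum_{i=0}^lk_i=l,\quad\sum_{i=1}^l(n_i+1)=N.
$$
Here either $k_0\geq2$ or some $k_i\geq1$ with $i\geq1$. By (A2) and rule 2, such a term is $o(a^NDa)$ at $t=0$. Thus
$$
B_N=-\Big(\frac{N-1}N\,\kappa_N+o(1)\Big)a^NDa .
$$

The functions $B_N$ with $N\geq2$ and $\kappa_N\neq0$ have different orders of growth, so they are linearly independent. Consequently only finitely many cumulants are non-zero. The moment series of $a(\xi)$ then converges everywhere, and the characteristic function is the exponential of a polynomial. By Marcinkiewicz's theorem \cite{marc}, this polynomial has degree at most two. So $a(\xi)$ is standard normal. Since $a$ is increasing, $a=\Phi^{-1}$. \done

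\section{Examples}

\n\textbf{Example 1.} Let $m=2$ and $T=\rho$, and put $y_j=2x_j-1$. Reflection of one variable turns the copula $C_t$ of Theorem 1(iii) into $C_{-t}$. So Spearman's rho takes each value in $(-1,1)$ exactly once in this family.

We have $c_t=1+3ty_1y_2+O(t^2)$, and (\ref{G}) gives $G_j=t(y_j^3-y_j)/4+O(t^2)$. The equation $\partial_t\log c_t\equiv3y_1y_2-G\cdot\nabla\log c_t$ then yields
$$
\log c_t\equiv3t\,y_1y_2-\frac{t^3}2\,y_1y_2(y_1^2+y_2^2-2)+O(t^4).
$$
The family leaves the Farlie--Gumbel--Morgenstern family at the second order. The minimum information copulas of \cite{mb}, for which $\log c\equiv\lambda y_1y_2$, are the natural candidates for an ``exponential family'' of Spearman's rho. They differ from $\{C_t\}$ at the third order. By Theorem 1(ii), Spearman's rho is not everywhere optimal in either of these two families.
\medskip

\n\textbf{Example 2.} For the Wilcoxon scores $a=\sqrt3\,y$, $y=2u-1$, the operator (\ref{T}) acts on odd powers by
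$$
\cT y^d=\frac{3d}{(d+1)(d+2)}\,(y^{d+2}-y).
$$
Efficiency of just two entries of the Spearman matrix thus forces the scores $y_1y_2$, $y_1^3y_2$, $y_1^5y_2,\ldots$ into the model.
\medskip

\n\textbf{Example 3.} Some restriction on the scores is needed in Theorems 3 and 4. Take $J_{ij}=\cos2\pi(x_i-x_j)$ and densities proportional to $\exp\sum_{i<j}\t_{ij}J_{ij}$. They are invariant under a common shift modulo one and under a common reflection. So the margins are uniform, and $\partial_iJ_{ij}$ has conditional mean zero given $x_i$. By (\ref{infl}), which remains valid for smooth scores, the influence function of $\int J_{ij}\,dC$ is the score for $\t_{ij}$. All these coefficients are therefore efficient throughout the model.
\medskip

\n\textbf{Remark 3.} Two questions are left open. We have excluded models for the Spearman matrix near independence and through a generic copula, but not through every copula with a positive density. For $m\geq3$ we also do not know whether $s_m(C_t)$ tends to the minimum of $s_m$ as $t\to-\infty$.

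\end{document}
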